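\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathbb D}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cX}{\mathcal X}
\newcommand{\sE}{\mathscr E}
\newcommand{\sU}{\mathscr U}
\newcommand{\e}{\varepsilon}
\newcommand{\si}{\sigma}
\newcommand{\one}{\mathbf 1}

\title{A Short Proof of the Maximum Principle for\\
Stochastic Volterra Integral Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Yong proved a Pontryagin type maximum principle for forward stochastic
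Volterra integral equations (FSVIEs) whose control domain need not be convex.
Their second-order adjoint equation is a system of four backward equations. We
give a short, self-contained proof of their theorem, including the
well-posedness of the adjoint equations. The four unknowns are treated as pieces
of one symmetric matrix field on the square $[0,T]^2$, and the second-order
duality comes from evaluating one integral over this square in two ways. A single
weighted inequality solves the adjoint equations of both orders. No variational
equation is used. As in the original theorem, the filtration is Brownian, the
kernels are non-singular, and the coefficients are twice continuously
differentiable in the state, with bounded second derivatives. Continuity in time
and in the control is not needed, and bounded second moments of the free term
suffice.
\end{abstract}

\noindent{\bf Keywords.} Stochastic Volterra integral equations, maximum
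principle, spike variation, second-order adjoint equation, non-convex control
domain.

\medskip
\noindent{\bf AMS Mathematics subject classification.} 93E20, 60H20, 49K45.

\section{Introduction}

Let $W$ be a one-dimensional Brownian motion on a complete probability space
$(\Omega,\cF,\PP)$, let $\{\cF_t\}$ be its augmented filtration, and fix $T>0$.
The $\R^n$-valued state of the system studied here solves the FSVIE
\begin{equation}\label{state}
X(t)=\varphi(t)+\int_0^t b(t,s,X(s),u(s))\,ds
+\int_0^t\si(t,s,X(s),u(s))\,dW(s),\qquad t\in[0,T],
\end{equation}
and the cost of a control $u(\cdot)$ is
\begin{equation}\label{cost}
J(u(\cdot))=\E\Big[h(X(T))+\int_0^T g(t,X(t),u(t))\,dt\Big].
\end{equation}
All the coefficients may be random, and controls take values in a non-empty set
$U\subseteq\R^m$. The class $\sU_{ad}$ of admissible controls is specified in
Section 2.

\medskip
\noindent{\bf Problem (C).} Minimize $J$ over $\sU_{ad}$.

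\medskip
A minimizer $\bar u(\cdot)$ and its state $\bar X(\cdot)$ form an {\it optimal
pair}. A maximum principle is a pointwise necessary condition on such a pair.

For ordinary differential equations this condition goes back to Boltyanskii,
Gamkrelidze and Pontryagin \cite{BGP}. Bismut \cite{Bismut} brought backward
equations into its version for stochastic differential equations (SDEs). When
the diffusion is controlled and $U$ is not convex, a spike of length $\e$ moves
the state by an amount of order $\sqrt\e$, so the cost must be expanded to second
order. Peng \cite{Peng} handled the quadratic term by a second adjoint equation,
which is dual to the tensor square of the first variation; see also \cite{YZ}.

For FSVIEs with convex $U$, Yong \cite{Y06,Y08} obtained the maximum principle
through backward stochastic Volterra integral equations (BSVIEs) and their adapted
M-solutions. For general $U$, Wang \cite{W20} gave a condition involving two
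implicitly defined operator-valued processes. Wang and Yong \cite{WY} then found
explicit second-order adjoint equations, proved that they are well-posed, and
derived the maximum principle. Their method was carried over to delay systems in
\cite{MSWZ}. Hamaguchi \cite{Ham} used an infinite-dimensional lift to treat
convolution kernels that are Laplace transforms. His result allows singular
kernels, but it does not cover the general coefficients in \eqref{state}.

This paper gives a simpler proof of Theorem 6.1 of \cite{WY}, with the same
adjoint processes and under the weaker hypotheses (H1)--(H2) of Section 2. The
proof in \cite{WY} has three long parts, and we replace each of them.

First, \cite{WY} introduces two variational equations and proves five estimates
for the expansion of the state. We apply both dualities directly to the
difference $\xi=X^\e-\bar X$ of two states. They are then exact identities, and
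the only estimate needed is that $\xi$ is of order $\sqrt\e$.

Second, \cite{WY} removes the quadratic term by successive eliminations, which
produce four unknowns $P_1,\dots,P_4$. We regard these as the values of one field
$P$ at the corner $(T,T)$, on the two adjacent edges, on the diagonal and in the
rest of the square $[0,T]^2$. With a suitable measure on the square, the whole
system takes two lines. The duality becomes a comparison of two ways to evaluate
one integral.

Third, \cite{WY} solves the adjoint equations by the theory of \cite{Y08} and two
nested fixed point arguments. Here one Cauchy--Schwarz inequality makes each of
the two adjoint equations a contraction. No result on backward equations is
quoted.

Several ingredients are borrowed. The auxiliary process $\cX$ of Section 3 is the
one of \cite{W18,WY}, formed from $\xi$ instead of the first variation, and
exponential weights in two time variables are also used in \cite{WY}. Exact
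formulas for the increment of the cost go back to Rozonoer \cite{Roz}. For SDEs
see Mou--Yong \cite{MY}, and also Ma--Meng--Tang \cite{MMT}, who avoid expanding
the state by using a smooth random field. Testing against a tensor square is
Peng's idea. Second-order adjoint states that are functions on a product space
appear in \cite{SW,Ham}, and quadratic forms with a diagonal part and a kernel
part appear in Hamaguchi--Wang \cite{HW}. Choosing the spike interval by
averaging is familiar from the method of successive approximations \cite{CL}.
What we add is the formulation on the square, together with the duality and the
contraction estimate that it makes possible.

Section 2 fixes the notation and the hypotheses. Section 3 expands the cost, and
Section 4 represents the quadratic term. In Section 5 we solve the adjoint
equations and identify them with those of \cite{WY}. The maximum principle is
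Theorem \ref{main} in Section 6, and Section 7 contains final comments.

\section{Preliminaries}

Matrices carry the Frobenius inner product, gradients of scalar functions are
columns, and $\|\cdot\|_k$ is the norm of $L^k(\Omega,\cF_T,\PP)$. We write
$\E_t=\E[\,\cdot\,|\cF_t]$, and ${\rm Prog}$ denotes the progressive $\si$-field.
The constant $K$ may change from one occurrence to the next.

For $y\in L^2(\Omega,\cF_T,\PP)$, let $\D_ty$ be the integrand in the martingale
representation $y=\E y+\int_0^T\D_ty\,dW(t)$. It\^o's isometry gives
\begin{equation}\label{bound}
\E\int_0^T\big(|\E_ty|^2+|\D_ty|^2\big)dt\le(T+1)\,\E|y|^2
\end{equation}
and, for square integrable progressive processes $\alpha$ and $\beta$,
\begin{equation}\label{pair}
\E\Big\langle y,\int_0^T\alpha\,dt+\int_0^T\beta\,dW\Big\rangle
=\E\int_0^T\big(\langle\E_ty,\alpha(t)\rangle+\langle\D_ty,\beta(t)\rangle\big)dt .
\end{equation}
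By \eqref{bound}, the maps $y\mapsto\E_\cdot y$ and $y\mapsto\D_\cdot y$ are
bounded and linear. Hence, if $y(a)$ is square integrable jointly in $\omega$ and
a parameter $a$, then $\E_ty(a)$ and $\D_ty(a)$ have versions that are jointly
measurable, progressive in $(t,\omega)$, and square integrable in $a$ for every
$(t,\omega)$. We always use such versions. We also use jointly measurable versions
of It\^o integrals that depend on a parameter \cite{SY}.

For $r\in[0,T]$, let $\mu_r$ be Lebesgue measure on $[0,T]$ plus a unit mass at
each point of the set $\{r,T\}$. Put
\[
\mu=\mu_T=dt+\delta_T,\qquad \nu(ds,dr)=\mu_r(ds)\,\mu(dr).
\]
Separating the cases $s=r$, $s<r$ and $s>r$, we find
\begin{equation}\label{split}
\int F\,d\nu=\int F(t,t)\,\mu(dt)
+\int_0^T\!\!\int_{(t,T]}\big[F(t,r)+F(r,t)\big]\mu(dr)\,dt .
\end{equation}
In particular $\nu$ is symmetric. Integrals without a domain are taken over
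$[0,T]$ or $[0,T]^2$, and integrals over $(t,T]$ vanish when $t=T$.

\medskip
\noindent{\bf (H1)} The process $\varphi$ is progressive and
$\sup_t\|\varphi(t)\|_2<\infty$. The maps $b(t,s,x,u)$ and $\si(t,s,x,u)$, defined
for $s<t$, are jointly measurable, with the $\si$-field ${\rm Prog}$ in
$(s,\omega)$ and the Borel $\si$-field in $(t,x,u)$. They are $C^2$ in $x$. Their
values at $x=0$, and their first and second derivatives in $x$, are uniformly
bounded.

\medskip
The following standard fact is the only result on forward equations that we need.

\begin{proposition}\label{fsvie}
Let $k\ge2$, and let $\psi$ be progressive with $\sup_t\|\psi(t)\|_k<\infty$. Let
$B(t,s,x)$ and $\Sigma(t,s,x)$ be measurable as in {\rm(H1)} and uniformly
Lipschitz in $x$. Assume $|B(t,s,0)|+|\Sigma(t,s,0)|\le f(s)$ for a deterministic
$f\in L^2(0,T)$. Then
\[
x(t)=\psi(t)+\int_0^tB(t,s,x(s))\,ds+\int_0^t\Sigma(t,s,x(s))\,dW(s)
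\]
has a unique progressive solution that is bounded in $L^k$, and
\[
\sup_t\|x(t)\|_k\le K\Big(\sup_t\|\psi(t)\|_k+\|f\|_{L^2(0,T)}\Big).
\]
Here $K$ depends only on $k$, $T$, $n$ and the Lipschitz constant.
\end{proposition}

\begin{proof}
The Burkholder--Davis--Gundy and Minkowski inequalities give
\begin{equation}\label{bdg}
\Big\|\int_0^t\alpha\,ds+\int_0^t\beta\,dW\Big\|_k^2
\le K\int_0^t\big(\|\alpha(s)\|_k^2+\|\beta(s)\|_k^2\big)ds .
\end{equation}
So for large $\lambda$ the Picard map is a $\frac12$-contraction in the norm
$\sup_te^{-\lambda t}\|x(t)\|_k$. The norm of its fixed point is at most twice the
norm of the image of $0$, and \eqref{bdg} bounds the latter.
\end{proof}

Let $\sU$ be the set of $U$-valued progressive processes. For each of them,
\eqref{state} has a unique solution that is bounded in $L^2$.

\medskip
\noindent{\bf (H2)} The maps $h(x)$ and $g(t,x,u)$ are jointly measurable, with
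the $\si$-fields $\cF_T$ in $\omega$ and ${\rm Prog}$ in $(t,\omega)$,
respectively. They are $C^2$ in $x$. The functions $g_x(t,0,u)$, $g_{xx}$ and
$h_{xx}$ are uniformly bounded, and $\|h_x(0)\|_2<\infty$.

\medskip
We set $g(T,x,u):=h(x)$, so that $J(u(\cdot))=\E\int g(t,X(t),u(t))\,\mu(dt)$. The
bound on $g_x(t,0,u)$ refers to $t<T$ only. The class $\sU_{ad}$ consists of the
controls in $\sU$ for which this integral converges absolutely.

In \cite{WY} it is assumed in addition that $\varphi$ is continuous in $L^p$ for
some $p\ge4$, that $b,\si,b_x,\si_x$ are uniformly continuous in $(t,u)$, and that
$b_{xx},\si_{xx},g_{xx}$ satisfy uniform continuity conditions. Adaptedness of
$g$, square integrability of $h_x(0)$ and finiteness of the optimal cost are used
there tacitly, since the adjoint equations and the variation of the cost require
them.

\section{Variation of the Cost Functional}

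From now on (H1)--(H2) are in force. Fix $\bar u\in\sU_{ad}$, with state $\bar X$.
A derivative written without the arguments $(x,u)$ is evaluated along this pair.
For example, $b_x(s,t)=b_x(s,t,\bar X(t),\bar u(t))$ for $t<s$, and
$h_x=h_x(\bar X(T))$.

For a vector- or matrix-valued $y\in L^2(\mu_r\otimes\PP)$, define
\begin{equation}\label{A}
(\cA_ry)(t)=\int_{(t,T]}\big[b_x(s,t)^\top\E_ty(s)
+\si_x(s,t)^\top\D_ty(s)\big]\mu_r(ds).
\end{equation}
The {\it first-order adjoint equation}, for $Y\in L^2(\mu\otimes\PP;\R^n)$, is
\begin{equation}\label{adj1}
Y(t)=g_x(t)+(\cA_TY)(t),\qquad \mu\otimes\PP\text{-a.e.}
\end{equation}
In particular $Y(T)=h_x$. Theorem \ref{wp} will show that it has a unique solution.
The {\it Hamiltonian} is
\begin{equation}\label{H}
H(t,x,u)=g(t,x,u)+\int_{(t,T]}\big[\langle\E_tY(s),b(s,t,x,u)\rangle
+\langle\D_tY(s),\si(s,t,x,u)\rangle\big]\mu(ds).
\end{equation}
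Thus $H(T,x,u)=h(x)$, and \eqref{adj1} says that $Y(t)=H_x(t)$. By \eqref{bound},
the process
\[
M(t)=1+\int_{(t,T]}\big(|\E_tY(s)|+|\D_tY(s)|\big)\mu(ds)
\]
belongs to $L^2(\mu\otimes\PP)$. By dominated convergence $H$ is $C^2$ in $x$, and
\begin{equation}\label{Hbd}
|H_{xx}(t,x,u)|\le KM(t)\quad(t\le T),\qquad
|H_x(t,x,u)|\le KM(t)(1+|x|)\quad(t<T).
\end{equation}

Fix $N\ge1$ and $v\in\sU$. Let $I\subseteq[0,T)$ be an interval of length $\e$, and
let $S\subseteq I\times\Omega$ be a progressive set on which
\begin{equation}\label{loc}
|\bar X(t)|+\big|g(t,\bar X(t),v(t))-g(t,\bar X(t),\bar u(t))\big|\le N .
\end{equation}
Our {\it spike variation} is $u^\e=v\one_S+\bar u\one_{S^c}$, with state $X^\e$.
In this section and the next, the constants $K$ and the remainders $o(\e)$ may
depend on $N$, but they are uniform in $v$, $I$ and $S$. Put $\xi=X^\e-\bar X$ and
\begin{align*}
\hat b(s,t)&=b(s,t,X^\e(t),u^\e(t))-b(s,t,\bar X(t),\bar u(t)),\\
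\delta b(s,t)&=b(s,t,\bar X(t),u^\e(t))-b(s,t,\bar X(t),\bar u(t)).
\end{align*}
Define $\hat\si$, $\delta\si$ and $\delta H$ in the same way. The differences
$\delta b$, $\delta\si$ and $\delta H$ vanish outside $S$. Finally, let
\begin{equation}\label{aux}
\cX(s,t)=\int_0^t\hat b(s,\theta)\,d\theta+\int_0^t\hat\si(s,\theta)\,dW(\theta),
\qquad 0\le t\le s\le T .
\end{equation}
This is an It\^o process in $t$, and $\cX(t,t)=\xi(t)$. All our error terms will be
bounded by means of
\[
z(t)=|\xi(t)|+\Big(\int_{(t,T]}|\cX(r,t)|^2\mu(dr)\Big)^{1/2},
\qquad \rho=\one_S\,z+z^3 .
\]

\begin{lemma}\label{est}
The fields $\hat b$, $\hat\si$ and $\cX$ are bounded in $L^6(\Omega)$, and
$\sup_t\|z(t)\|_6\le K\sqrt\e$. For each fixed non-negative
$\Lambda\in L^2(\mu\otimes\PP)$,
\begin{equation}\label{negl}
\E\int\Lambda\rho\,d\mu=o(\e).
\end{equation}
\end{lemma}

\begin{proof}
The process $\xi$ solves the equation of Proposition \ref{fsvie} with $\psi=0$,
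\[
B(t,s,x)=b(t,s,\bar X(s)+x,u^\e(s))-b(t,s,\bar X(s),\bar u(s)),
\]
and the analogous $\Sigma$. By \eqref{loc} we may take $f=K\one_I$. The solution
for $k=6$ is also the solution for $k=2$, so $\|\xi(t)\|_6\le K\sqrt\e$. Since
$|\hat b(s,t)|+|\hat\si(s,t)|\le K(\one_I(t)+|\xi(t)|)$, inequality \eqref{bdg}
gives $\|\cX(s,t)\|_6\le K\sqrt\e$. Minkowski's inequality gives the same bound for
$z$. Now, with norms in $L^2(\mu\otimes\PP)$,
\[
\E\int\Lambda\rho\,d\mu\le\|\one_I\Lambda\|\,\|\one_Iz\|+\|\Lambda\|\,\|z^3\|
\le K\e\|\one_I\Lambda\|+K\e^{3/2}\|\Lambda\| .
\]
By absolute continuity of the integral, $\|\one_I\Lambda\|\to0$ as $\e\to0$,
uniformly in $I$.
\end{proof}

\begin{theorem}\label{var}
Under {\rm(H1)--(H2)} and \eqref{loc}, the control $u^\e$ is admissible, and
\[
J(u^\e)-J(\bar u)=\E\int_0^T\delta H(t)\,dt+\frac12\sE+o(\e),
\qquad \sE:=\E\int\xi(t)^\top H_{xx}(t)\xi(t)\,\mu(dt).
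\]
\end{theorem}

\begin{proof}
Admissibility follows from \eqref{loc} and (H2), because $\bar X$ and $\xi$ are
bounded in $L^2$. Apply \eqref{pair} to $y=Y(s)$ and $\xi(s)=\cX(s,s)$, and
integrate with respect to $\mu(ds)$. By Fubini's theorem and \eqref{H},
\[
\E\int\langle Y,\xi\rangle\,d\mu
=\E\int\big[(H-g)(t,X^\e(t),u^\e(t))-(H-g)(t,\bar X(t),\bar u(t))\big]\mu(dt).
\]
Since $Y=H_x$, this is the exact formula
\begin{equation}\label{exact1}
J(u^\e)-J(\bar u)=\E\int\big[H(t,X^\e(t),u^\e(t))-H(t,\bar X(t),\bar u(t))
-\langle H_x(t),\xi(t)\rangle\big]\mu(dt).
\end{equation}
It therefore suffices to show that $\E\int|R|\,d\mu=o(\e)$, where
\[
R(t)=H(t,\bar X+\xi,u^\e)-H(t,\bar X,u^\e)-\langle H_x(t),\xi\rangle
-\tfrac12\xi^\top H_{xx}(t)\xi .
\]
On $S$, \eqref{Hbd} and \eqref{loc} give $|R|\le KM(z+z^2)\le KM\rho$. Outside $S$
we have $u^\e=\bar u$, so $R$ is a Taylor remainder. For $0<\theta\le1$ set
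\[
\kappa_\theta(t)=\sup_{|x|\le\theta}
\big|H_{xx}(t,\bar X(t)+x,\bar u(t))-H_{xx}(t)\big|\le KM(t).
\]
Outside $S$, we have $|R|\le\kappa_\theta z^2$ if $|\xi|\le\theta$, and
$|R|\le KM|\xi|^2\le KMz^3/\theta$ otherwise. Hence
$|R|\le\kappa_\theta z^2+KM\rho/\theta$ everywhere, and Lemma \ref{est} yields, for
fixed $\theta$,
\[
\E\int|R|\,d\mu\le K\e\|\kappa_\theta\|_{L^2(\mu\otimes\PP)}+o(\e).
\]
The last norm tends to $0$ as $\theta\to0$, by dominated convergence.
\end{proof}

\section{Representation of the Quadratic Term}

The {\it second-order adjoint equation}, for
$P\in L^2(\nu\otimes\PP;\R^{n\times n})$, is
\begin{equation}\label{adj2}
\left\{\begin{aligned}
P(t,t)&=H_{xx}(t)+\int_{(t,T]^2}\si_x(s,t)^\top\,\E_tP(s,r)\,\si_x(r,t)\,\nu(ds,dr),
&& t\le T,\\
P(t,r)&=P(r,t)^\top=\big(\cA_rP(\cdot,r)\big)(t), && t<r\le T,
\end{aligned}\right.
\end{equation}
to hold $\nu\otimes\PP$-a.e. In particular $P(T,T)=h_{xx}$. Theorem \ref{wp} will
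show that there is a unique solution, and that it is {\it symmetric}:
$P(s,r)^\top=P(r,s)$ a.e.\ on the whole square.

For $\R^n$-valued functions $f,f'$ on $(t,T]$, define
\begin{align*}
\cP_t(f,f')&=\int_{(t,T]^2}f(s)^\top\,\E_tP(s,r)\,f'(r)\,\nu(ds,dr),\\
\cQ_t(f,f')&=\int_{(t,T]^2}f(s)^\top\,\D_tP(s,r)\,f'(r)\,\nu(ds,dr).
\end{align*}
These bilinear forms are symmetric, because $P$ and $\nu$ are. Since $\mu_r$ has
mass at most $T+2$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{forms}
|\cP_t(f,f')|+|\cQ_t(f,f')|\le K\Lambda(t)\,\sup|f|\,
\Big(\int_{(t,T]}|f'|^2d\mu\Big)^{1/2},
\end{equation}
where $\Lambda(t)^2=\int_{(t,T]^2}(|\E_tP|^2+|\D_tP|^2)\,d\nu$. By \eqref{bound},
$\Lambda\in L^2(\mu\otimes\PP)$. Inside $\cP_t$ and $\cQ_t$ we abbreviate
$\hat\si(\cdot,t)$ to $\hat\si$, $\cX(\cdot,t)$ to $\cX$, $b_x(\cdot,t)\xi(t)$ to
$b_x\xi$, and so on.

\begin{theorem}\label{rep}
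Under {\rm(H1)--(H2)} and \eqref{loc},
\begin{equation}\label{exact2}
\sE=\E\int_0^T\Big[\cP_t(\hat\si,\hat\si)-\cP_t(\si_x\xi,\si_x\xi)
+2\cP_t(\hat b-b_x\xi,\cX)+2\cQ_t(\hat\si-\si_x\xi,\cX)\Big]dt .
\end{equation}
Consequently,
\begin{equation}\label{quad}
\sE=\E\int_0^T\cP_t(\delta\si,\delta\si)\,dt+o(\e).
\end{equation}
\end{theorem}

\begin{proof}
Let $\Gamma(s,r)=\cX(s,s\wedge r)\,\cX(r,s\wedge r)^\top$. We evaluate
$\E\int\langle P,\Gamma\rangle\,d\nu$ in two ways. By Lemma \ref{est}, a product of
two of the fields $\hat b,\hat\si,\cX$ is bounded in $L^2(\Omega)$. This justifies
the uses of \eqref{pair} and of Fubini's theorem below.

\smallskip
{\it Step 1. Using the equation for $P$.} For $t\le r$ we have
$\Gamma(t,r)=\Gamma(r,t)^\top=\xi(t)\cX(r,t)^\top$. By \eqref{split} and then
\eqref{adj2},
\begin{align*}
\E\int\langle P,\Gamma\rangle\,d\nu
&=\E\int\xi(t)^\top P(t,t)\xi(t)\,\mu(dt)
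+2\,\E\int_0^T\!\!\int_{(t,T]}\xi(t)^\top P(t,r)\cX(r,t)\,\mu(dr)\,dt\\
&=\sE+\E\int_0^T\big[\cP_t(\si_x\xi,\si_x\xi)+2\cP_t(b_x\xi,\cX)
+2\cQ_t(\si_x\xi,\cX)\big]dt .
\end{align*}
The last equality uses $\mu_r(ds)\mu(dr)=\nu(ds,dr)$.

\smallskip
{\it Step 2. Using the equation for $\cX$.} For fixed $(s,r)$, It\^o's product rule
gives
\begin{align*}
\Gamma(s,r)&=\int_0^{s\wedge r}\big[\hat\si(s,t)\hat\si(r,t)^\top
+\hat b(s,t)\cX(r,t)^\top+\cX(s,t)\hat b(r,t)^\top\big]dt\\
&\quad+\int_0^{s\wedge r}\big[\hat\si(s,t)\cX(r,t)^\top
+\cX(s,t)\hat\si(r,t)^\top\big]dW(t).
\end{align*}
Apply \eqref{pair} with $y=P(s,r)$ and integrate with respect to $\nu$. The
condition $t<s\wedge r$ means $(s,r)\in(t,T]^2$. By the symmetry of the two forms,
\[
\E\int\langle P,\Gamma\rangle\,d\nu
=\E\int_0^T\big[\cP_t(\hat\si,\hat\si)+2\cP_t(\hat b,\cX)
+2\cQ_t(\hat\si,\cX)\big]dt .
\]
Comparison with Step 1 proves \eqref{exact2}.

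\smallskip
{\it Step 3. The remainder.} Let $\Xi(t)$ be the integrand in \eqref{exact2} minus
$\cP_t(\delta\si,\delta\si)$. We use \eqref{forms} and the identity
$\cP_t(f,f)-\cP_t(f',f')=\cP_t(f-f',f+f')$. The bounds that follow are uniform in
the first time argument of the coefficients. On $S$,
\[
|\hat\si-\delta\si|+|b_x\xi|+|\si_x\xi|\le Kz,\qquad
|\hat b|+|\hat\si|+|\delta\si|\le K(1+z),
\]
so $|\Xi|\le K\Lambda(z+z^2)$. Outside $S$ we have $\delta\si=0$ and, by Taylor's
formula,
\[
|\hat b-b_x\xi|+|\hat\si-\si_x\xi|\le Kz^2,\qquad |\hat\si|+|\si_x\xi|\le Kz,
\]
so $|\Xi|\le K\Lambda z^3$. In both cases $|\Xi|\le K\Lambda\rho$, and
\eqref{quad} follows from \eqref{negl}.
\end{proof}

\section{Well-posedness of the Adjoint Equations}

\begin{theorem}\label{wp}
Under {\rm(H1)--(H2)}, equation \eqref{adj1} has a unique solution in
$L^2(\mu\otimes\PP)$, and equation \eqref{adj2} has a unique solution in
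$L^2(\nu\otimes\PP)$. The latter is symmetric.
\end{theorem}

\begin{proof}
Let $\lambda\ge1$. The constants $K$ in this proof do not depend on $\lambda$ or
$r$. Define
\[
w_r(s)=\begin{cases}e^{\lambda s},&s\notin\{r,T\},\\
\lambda e^{\lambda s},&s\in\{r,T\}.\end{cases}
\]
The extra factor $\lambda$ on the atoms of $\mu_r$ ensures that
\begin{equation}\label{weight}
\int_{(t,T]}w_r^{-1}\,d\mu_r\le\frac3\lambda\,e^{-\lambda t}.
\end{equation}
By \eqref{weight} and the Cauchy--Schwarz inequality,
\[
e^{\lambda t}|(\cA_ry)(t)|^2\le\frac K\lambda\int
w_r(s)\big(|\E_ty(s)|^2+|\D_ty(s)|^2\big)\mu_r(ds).
\]
Integrating and using \eqref{bound}, we obtain
\begin{equation}\label{key}
\E\int_0^Te^{\lambda t}|(\cA_ry)(t)|^2dt\le\frac K\lambda\,
\E\int w_r|y|^2d\mu_r .
\end{equation}
Take $r=T$ and recall that $(\cA_Ty)(T)=0$. For large $\lambda$, \eqref{key} shows
that $\cA_T$ is a contraction on $L^2(w_T\mu\otimes\PP)$. Since $g_x$ lies in this
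space, \eqref{adj1} has a unique solution.

Next write \eqref{adj2} as $P=F+\cK P$. Here $F(t,t)=H_{xx}(t)$, $F$ vanishes off
the diagonal, and $\cK$ is linear. By \eqref{Hbd}, $F\in L^2(\nu\otimes\PP)$. The
weight $w(s,r)=w_r(s)w_T(r)$ is symmetric in $(s,r)$, and it defines an equivalent
norm $\|P\|_w^2=\E\int w|P|^2d\nu$. Since $(\cK P)(T,T)=0$, formula \eqref{split}
gives
\[
\|\cK P\|_w^2=\E\int_0^T\lambda e^{2\lambda t}|(\cK P)(t,t)|^2dt
+2\int w_T(r)\,\E\int_0^re^{\lambda t}\big|(\cA_rP(\cdot,r))(t)\big|^2dt\,\mu(dr).
\]
By \eqref{key}, the second term is at most $K\lambda^{-1}\|P\|_w^2$. For the first
term, two applications of \eqref{weight} give
$\int_{(t,T]^2}w^{-1}d\nu\le9\lambda^{-2}e^{-2\lambda t}$. By the Cauchy--Schwarz
inequality,
\[
\lambda e^{2\lambda t}\,\E|(\cK P)(t,t)|^2
\le\frac K\lambda\,\E\int w\,|\E_tP|^2d\nu\le\frac K\lambda\|P\|_w^2 .
\]
Thus $\cK$ is a contraction for large $\lambda$, and \eqref{adj2} has a unique
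solution. The symmetric fields form a closed subspace that contains $F$ and is
invariant under $\cK$, so the solution is symmetric.
\end{proof}

It remains to check that these are the adjoint processes of \cite{WY}. In our
notation, the first-order equations of that paper are
\begin{equation}\label{WY1}
\left\{\begin{aligned}
\eta(t)&=h_x-\int_t^T\zeta(s)\,dW(s),\\
Y(t)&=g_x(t)+b_x(T,t)^\top h_x+\si_x(T,t)^\top\zeta(t)\\
&\quad+\int_t^T\big[b_x(s,t)^\top Y(s)+\si_x(s,t)^\top Z(s,t)\big]ds
-\int_t^TZ(t,s)\,dW(s).
\end{aligned}\right.
\end{equation}
The second-order equations, for $t<r<T$, are\footnote{In the displayed system of
the May 2022 version of \cite{WY}, the inner integral in the third equation starts
at $t$. The derivation and the existence proof given there start it at $s$, as we
do.}
\begin{equation}\label{WY2}
\left\{\begin{aligned}
P_1(t)&=h_{xx}-\int_t^TQ_1(s)\,dW(s),\\
P_2(t)&=b_x(T,t)^\top P_1(t)+\si_x(T,t)^\top Q_1(t)\\
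&\quad+\int_t^T\big[b_x(s,t)^\top P_2(s)+\si_x(s,t)^\top Q_2(s,t)\big]ds
-\int_t^TQ_2(t,s)\,dW(s),\\
P_3(t)&=H_{xx}(t)+\si_x(T,t)^\top P_1(t)\si_x(T,t)\\
&\quad+\int_t^T\big[\si_x(s,t)^\top P_3(s)\si_x(s,t)+C(s,t)+C(s,t)^\top\big]ds
-\int_t^TQ_3(t,s)\,dW(s),\\
P_4(r,t)&=b_x(T,t)^\top P_2(r)^\top+\si_x(T,t)^\top Q_2(r,t)^\top
+b_x(r,t)^\top P_3(r)+\si_x(r,t)^\top Q_3(r,t)\\
&\quad+\int_r^T\big[b_x(s,t)^\top P_4(s,r)^\top
+\si_x(s,t)^\top Q_4(s,r,t)^\top\big]ds\\
&\quad+\int_t^r\big[b_x(s,t)^\top P_4(r,s)+\si_x(s,t)^\top Q_4(r,s,t)\big]ds
-\int_t^TQ_4(r,t,s)\,dW(s),
\end{aligned}\right.
\end{equation}
where
\[
C(s,t)=\si_x(s,t)^\top\Big[P_2(s)\si_x(T,t)
+\int_s^TP_4(\theta,s)\si_x(\theta,t)\,d\theta\Big].
\]
An {\it adapted M-solution} is a square integrable solution, progressive in its last
time argument, such that
\begin{equation}\label{M}
Z(t,s)=\D_sY(t),\quad Q_i(t,s)=\D_sP_i(t)\ \ (i=2,3),\quad
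Q_4(r,t,s)=\D_sP_4(r,t)\qquad(s<t).
\end{equation}

\begin{proposition}\label{dict}
Under {\rm(H1)--(H2)}, the systems \eqref{WY1} and \eqref{WY2} have unique adapted
M-solutions. In terms of the solutions of \eqref{adj1} and \eqref{adj2}, the
process $Y$ is the same on $[0,T)$, and for $t<r<T$,
\begin{equation}\label{names}
\begin{gathered}
\eta(t)=\E_tY(T),\qquad \zeta(t)=\D_tY(T),\qquad
P_1(t)=\E_tP(T,T),\qquad Q_1(t)=\D_tP(T,T),\\
P_2(t)=P(t,T),\qquad P_3(t)=P(t,t),\qquad P_4(r,t)=P(t,r).
\end{gathered}
\end{equation}
\end{proposition}

\begin{proof}
The equations for $(\eta,\zeta)$ and $(P_1,Q_1)$ are martingale representations.
Each of the others has the form $y(t)=\Phi(t)-\int_t^T\Psi(t,s)\,dW(s)$, with
$\Phi$ square integrable. For adapted $y$, this is equivalent to
\[
y(t)=\E_t\Phi(t),\qquad \Psi(t,s)=\D_s\Phi(t)\quad(s>t).
\]
The terms $\Phi$ contain only those values of $Z,Q_2,Q_3,Q_4$ that \eqref{M}
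prescribes. So the second relation merely defines their remaining values, and only
the equations $y(t)=\E_t\Phi(t)$ have to be solved.

Use \eqref{names}, with $P(r,t)=P(t,r)^\top$ for $t<r$. The equation for $Y$ becomes
\eqref{adj1}. The equation for $P_3$ becomes the first line of \eqref{adj2}, by
\eqref{split}. The equation for $P_2$ becomes the second line with $r=T$. The
equation for $P_4$ becomes the second line with $r<T$: its terms come, in order,
from the atoms $s=T$ and $s=r$ of $\mu_r$ and from the intervals $(r,T)$ and
$(t,r)$. Conversely, solutions of \eqref{adj1} and \eqref{adj2} have the required
adaptedness, because the right-hand sides are progressive in $t$. Theorem \ref{wp}
completes the proof.
\end{proof}

The same arguments apply on any interval $[\tau,T]$, where the solution is the
restriction of the one on $[0,T]$. By \eqref{M} and \eqref{names}, the function
\eqref{H} is the Hamiltonian of \cite{WY}.

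\section{The Maximum Principle and Its Consequences}

\subsection{The maximum principle for FSVIEs}

For $u\in U$ and $t<s$, put
$\delta_u(s,t)=\si(s,t,\bar X(t),u)-\si(s,t,\bar X(t),\bar u(t))$.

\begin{theorem}[{Wang--Yong \cite[Theorem 6.1]{WY}}]\label{main}
Let {\rm(H1)--(H2)} hold, and let $(\bar X,\bar u)$ be an optimal pair of Problem
{\rm(C)}. Then \eqref{WY1} and \eqref{WY2} have unique adapted M-solutions, and for
every $u\in U$,
\begin{equation}\label{mp}
\begin{aligned}
&H(t,\bar X(t),u)-H(t,\bar X(t),\bar u(t))
+\frac12\,\delta_u(T,t)^\top P_1(t)\,\delta_u(T,t)\\
&\quad+\int_t^T\delta_u(s,t)^\top\Big[\E_tP_2(s)\,\delta_u(T,t)
+\frac12\,\E_tP_3(s)\,\delta_u(s,t)
+\int_s^T\E_tP_4(r,s)\,\delta_u(r,t)\,dr\Big]ds\ge0
\end{aligned}
\end{equation}
holds $dt\otimes\PP$-a.e. If $U$ is a Borel set, the exceptional set can be chosen
independently of $u$.
\end{theorem}

Since $\delta_u(\cdot,t)$ is $\cF_t$-measurable, $\E_t$ can be moved in front of
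the integrals. This gives the form in which the condition is written in \cite{WY}.

\begin{proof}
The first assertion is Proposition \ref{dict}. By \eqref{split} and \eqref{names},
the left-hand side of \eqref{mp} equals
\[
G(t,u)=H(t,\bar X(t),u)-H(t,\bar X(t),\bar u(t))
+\tfrac12\cP_t\big(\delta_u(\cdot,t),\delta_u(\cdot,t)\big).
\]
This function is jointly measurable, and progressive in $(t,\omega)$. We show that
$G(t,v(t))\ge0$ a.e.\ for every $v\in\sU$. Constant $v$ then gives \eqref{mp}.

Suppose this fails for some $v$. Then for some $N$ the progressive set
\[
A=\big\{(t,\omega):\ t<T,\ \ G(t,v(t))\le-1/N,\ \text{ and \eqref{loc} holds}\big\}
\]
has $dt\otimes\PP$-measure $\gamma>0$. Divide $[0,T)$ into $k$ intervals of length
$\e=T/k$. For at least one of them, say $I$, the set $S=A\cap(I\times\Omega)$ has
measure at least $\gamma\e/T$. Use this $S$ in the spike variation. By optimality
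and Theorems \ref{var} and \ref{rep}, whose remainders are uniform in $I$ and $S$,
\[
0\le J(u^\e)-J(\bar u)=\E\int_0^T\one_S\,G(t,v(t))\,dt+o(\e)
\le-\frac{\gamma\e}{NT}+o(\e).
\]
This is impossible for large $k$.

For the last assertion we use the measurable projection and selection theorem
\cite[Theorems III.22 and III.23]{CV}. It states that if $(\Theta,\mathcal G)$
carries a complete finite measure and $V\in\mathcal G\otimes\mathcal B(\R^m)$, then
the projection of $V$ to $\Theta$ is measurable, and on this projection there is a
measurable map with graph in $V$. Apply it to the completion of ${\rm Prog}$ and to
$V=\{(t,\omega,u):u\in U,\ G(t,u)<0\}$. Extend the selection by $\bar u$ and modify
it on a null set. We obtain $v\in\sU$ with $G(t,v(t))<0$ a.e.\ on the projection of
$V$. By the first part of the proof, this projection is null.
\end{proof}

\subsection{The case of SDEs}

Suppose that $\varphi$ is constant and that $b,\si$ do not depend on their first
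time argument. Put
\[
(p,q)(t)=\int_{(t,T]}(\E_tY,\D_tY)\,d\mu,\qquad
(\mathbf P,\mathbf Q)(t)=\int_{(t,T]^2}(\E_tP,\D_tP)\,d\nu .
\]
Then $H=g+\langle p,b\rangle+\langle q,\si\rangle$ for $t<T$, and
$\cP_t(\delta_u,\delta_u)=\delta_u^\top\mathbf P(t)\delta_u$. We compute
$\int_{(t,T]}Y\,d\mu$ and $\int_{(t,T]^2}P\,d\nu$ in two ways: by martingale
representation and the stochastic Fubini theorem, and by \eqref{split} and the
adjoint equations. The result is
\begin{align*}
p(t)+\int_t^Tq\,dW&=h_x+\int_t^TH_x\,ds,\\
\mathbf P(t)+\int_t^T\mathbf Q\,dW&=h_{xx}+\int_t^T\big[H_{xx}
+\si_x^\top\mathbf P\si_x+b_x^\top\mathbf P+\mathbf Pb_x
+\si_x^\top\mathbf Q+\mathbf Q\si_x\big]ds .
\end{align*}
These are the adjoint equations of \cite{Peng}, and \eqref{mp} is Peng's condition.

\subsection{Games}

Consider finitely many players who control \eqref{state} jointly, each with a cost
of the form \eqref{cost}, and let (H1)--(H2) hold for each cost. At an open-loop
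Nash equilibrium with integrable costs, freeze the controls of all players but one.
The resulting random coefficients still satisfy (H1)--(H2), and the remaining player
solves Problem (C). Theorem \ref{main} therefore applies to each player, which gives
the necessary condition for Nash equilibria in \cite[Section 6.3]{WY}.

\section{Concluding Remarks}

The proof consists of the two exact identities \eqref{exact1} and \eqref{exact2},
the remainder estimate \eqref{negl}, and the weighted inequality \eqref{key}. It
also explains the shape of the system \eqref{WY2}. Each column of $P$, up to the
diagonal, obeys the linear part of the first-order adjoint equation, taken with the
measure $\mu_r$. The diagonal carries the Hessian of the Hamiltonian and the It\^o
correction.

The boundedness of the kernels is used in Lemma \ref{est}, in the remainder bounds
and in Theorem \ref{wp}. Singular kernels, such as those of \cite{Ham}, are not
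covered by the argument given here.

\end{document}
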